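\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\PCV}{\mathrm{PCV}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{A Short Proof of the Sample Complexity Guarantee for\\ Multitask Representation Learning in Reinforcement Learning}
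\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharing a representation among tasks is a common way to save samples in reinforcement learning (RL). For low-rank Markov decision processes (MDPs), the main theorem of \citet{cheng2022} bounds the number of trajectories that their reward-free algorithm REFUEL needs to learn accurate models and near-optimal policies, on average over the tasks. We give a short proof of this theorem for the same algorithm. The proof uses no matrix concentration, no expected covariance matrices and no decoupling argument. The only result it imports is Ville's inequality for nonnegative supermartingales. Correctness follows from one pointwise inequality, and termination follows from tracking one function of the state. The argument also lifts the restriction on the failure probability and removes the term $H^5d^3K/\epsilon^2$ from the sample complexity.
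\end{abstract}

\section{Introduction}
In multitask representation learning, an agent faces $T$ environments whose dynamics depend on the same unknown feature map, and it pools their data to learn that map. \citet{cheng2022} studied this problem in low-rank MDPs when the agent must gather its own data. Their algorithm REFUEL fits all tasks by joint maximum likelihood estimation (MLE) and builds an elliptical bonus from the fitted features. It then explores by maximizing a pseudo cumulative value (PCV) that couples the tasks. Their main theorem (Theorem~4.2 on arXiv, Theorem~1 in the proceedings) says that REFUEL stops after polynomially many episodes with models that are accurate under every policy. Their downstream results are built on it.

Two difficulties account for the length of the original proof. First, the bonus is defined through the empirical covariance matrix of a feature map that changes in every round. The proof replaces this matrix by its expectation, using a concentration lemma cited from earlier work, and then carries two families of expected covariance matrices through three applications of a one-step-back inequality. Second, joint MLE controls only the sum of the errors of the tasks. The proof gives each task its own confidence radius and bounds the ratio of the common radius to it, which requires an unusually small failure probability. This suggests two questions:
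\begin{itemize}
\item Can REFUEL be analyzed, unchanged, with scalar concentration alone?
\item Can the coupling among the tasks be handled without comparing radii?
\end{itemize}

\noindent\textbf{Main contributions:} The answer to both is yes. The result is a self-contained proof of about three pages.
\begin{itemize}
\item All the probability in the proof is contained in three scalar estimates, and all three come from the same supermartingale. They replace both the covariance concentration lemma and the tangent-sequence analysis of MLE.
\item The predicted next-step model error of task $t$ is \emph{pointwise} at most $w_t$ times the bonus, for weights satisfying $\sum_t w_t^2\le1$. Cauchy--Schwarz then turns the total error into the PCV, for every failure probability.
\item The bonus and the model error are merged into one function of the state, whose mean is linear in the expected true feature. One potential argument then bounds the sum of the squared PCVs. It replaces the two separate chains of estimates in the original termination proof.
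\end{itemize}

\noindent\textbf{Notations:} We write $[N]=\{1,\dots,N\}$ and $\norm{x}_A=\sqrt{x^\top Ax}$. Total variation is $\norm{p-q}_{TV}=\frac12\int|p-q|$. The integral of $u$ against a distribution $\nu$ is $\nu[u]$. For a function $u$ of a state and an action, $\bar u(s)=\max_a u(s,a)$.

\section{Related work}
\textbf{Multitask RL:} The algorithm, the PCV and the theorem are due to \citet{cheng2022}. So is the plan of showing that the PCV bounds the model error and eventually becomes small. \citet{agarwal2023} study transfer in low-rank MDPs with separate exploration of each task, and \citet{huang2023} treat non-Markovian tasks by a confidence-set method. These papers analyze other algorithms. We know of no proof of the guarantee for REFUEL besides the original one.

\noindent\textbf{Single-task RL under low-rank MDPs:} The idea of stepping back one transition, so that any function becomes linear in the features, comes from \citet{agarwal2020} and \citet{uehara2022}, and we use it too. The original proof follows the scheme of \citet{uehara2022}, including covariance concentration, as does the later reward-free analysis of \citet{cheng2023}. \citet{huangcheng2026} obtain near-optimal rates for a single task with known rewards, using a bonus that is not elliptical.

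\noindent\textbf{Analytical tools:} Analyzing MLE through the square root of the likelihood ratio is classical \citep{zhang2006}, and the supermartingale form of the argument appears, for example, in \citet{foster2021}. \citet{wang2020} bound a final bonus by the earlier ones through monotonicity of the covariance matrix, for known features. We apply that device to each candidate feature map. Running the elliptical potential lemma \citep{abbasi2011} on expected features is familiar from bilinear classes \citep{du2021}.

\noindent\textbf{Comparison to the closest recent work:} \citet{huang2026} analyze a single-task actor--critic method directly through its empirical covariance matrix, with regularizer $1/d$. The idea of bypassing the expected matrix in low-rank MDPs, and that value of the regularizer, should be credited to them. Their likelihood is fitted to two-step windows that begin at the very points forming the matrix. REFUEL forms its matrix from points that its likelihood does not use, and its error bound and exploration objective are shared among the tasks. Estimate \eqref{eq:b} below deals with the first difference, and Steps~2 and~3 deal with the second.

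\section{Problem formulation}
\subsection{Episodic MDP}
An episodic MDP has a state space $\Sc$, a set $\Ac$ of $K$ actions, a horizon $H$, a fixed initial state $s_1$ and transition kernels $P=\{P_h\}_{h\in[H]}$. A reward $r=\{r_h\}_{h\in[H]}$ is nonnegative and sums to at most $1$ along every trajectory. We write $\Eb_{P,\pi}$ for expectation when policy $\pi$ is run in $P$. Inside such an expectation, a function with subscript $h$ is evaluated at step $h$. The value of $\pi$ is $V^\pi_{P,r}=\Eb_{P,\pi}[\sum_h r_h]$, and $V^*_{P,r}$ is the optimal value. For a function $F$ of the state, $(P_hF)(s,a)=\int F(s')P_h(s'|s,a)\,ds'$.

\begin{definition}[Low-rank MDPs]\label{def:lowrank}
A transition kernel is \emph{low-rank with embeddings} $\phi:\Sc\times\Ac\to\Rb^d$ and $\mu:\Sc\to\Rb^d$ if its density is $\langle\phi(s,a),\mu(s')\rangle$, where $\norm{\phi(s,a)}_2\le1$ everywhere and $\norm{\int F(s)\mu(s)\,ds}_2\le\sqrt d$ for all $F:\Sc\to[0,1]$. An MDP is low-rank if each of its kernels is.
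\end{definition}

\subsection{Reward-free multitask RL}
There are $T$ low-rank MDPs on the same spaces. At step $h$, task $t$ has the kernel $P_h^{(*,t)}$ with embeddings $\phi_h^*$ and $\mu_h^{(*,t)}$, so the representation $\phi^*$ is common to all tasks. The agent explores without seeing rewards. It must return a representation and one model per task, good enough to plan for whatever rewards are revealed later.

\section{Upstream reward-free multitask RL}
We recall the assumption and the algorithm of \citet{cheng2022}, and then state the theorem.

\begin{assumption}[Realizability]\label{ass:real}
The agent knows finite classes $\Phi$ and $\Psi$ with $\phi_h^*\in\Phi$ and $\mu_h^{(*,t)}\in\Psi$ for all $h$ and $t$.
\end{assumption}

A \emph{candidate} is a tuple $(\phi,\mu^1,\dots,\mu^T)\in\Phi\times\Psi^T$ in which every pair $(\phi,\mu^t)$ defines a kernel as in Definition~\ref{def:lowrank}. As in the original proof, the fitted models are candidates and the optimization oracles return exact maximizers.

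\subsection{Algorithm design}
In every round, Algorithm~\ref{alg:refuel} runs $H$ episodes in each task. For round $\tau$ and task $t$, let $y_h^{\tau,t}$ be the state-action pair at step $h$ of episode $h$, and let $z_h^{\tau,t}$ be the state that follows it. For $h<H$, let $x_h^{\tau,t}$ be the state-action pair at step $h$ of episode $h+1$.

\noindent\textbf{Joint MLE:} In round $n$, the fit at step $h$ is the candidate $(\hphi_h^{(n)},\hmu_h^{(n,1)},\dots,\hmu_h^{(n,T)})$ that maximizes
\begin{equation}\label{eq:mle}
\sum_{\tau=1}^n\sum_{t=1}^T\log\big\langle\phi(y_h^{\tau,t}),\mu^t(z_h^{\tau,t})\big\rangle .
\end{equation}
Its kernel for task $t$ is denoted by $\hP_h^{(n,t)}$.

\noindent\textbf{Bonus and PCV:} For $h<H$ and policies $\pi=(\pi_1,\dots,\pi_T)$, put
\begin{gather}
\hU_h^{(n,t)}=\lambda_nI+\sum_{\tau=1}^n\hphi_h^{(n)}(x_h^{\tau,t})\hphi_h^{(n)}(x_h^{\tau,t})^\top,\qquad
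b_h^{(n,t)}=\min\Big\{\alpha_n\norm{\hphi_h^{(n)}}_{(\hU_h^{(n,t)})^{-1}},\,B\Big\},\label{eq:bonus}\\
\PCV_n(\pi)=\sum_{h=1}^{H-1}\Bigg(\sum_{t=1}^T\Big(\Eb_{\hP^{(n,t)},\pi_t}\big[b_h^{(n,t)}\big]\Big)^2\Bigg)^{1/2}.\label{eq:pcv}
\end{gather}

\begin{algorithm}[ht]
\caption{REFUEL \citep{cheng2022}}\label{alg:refuel}
\begin{algorithmic}[1]
\STATE \textbf{Input:} classes $\Phi,\Psi$, accuracy $\epsilon$, parameters $\lambda_n,\alpha_n,\zeta_n,B$. Each $\pi_t^0$ is the uniform policy.
\FOR{$n=1,2,\dots$}
\STATE For each $h\in[H]$ and $t\in[T]$, run episode $h$ in task $t$: follow $\pi_t^{n-1}$ until $s_{h-1}$, draw $a_{h-1}$ and $a_h$ uniformly, and observe $s_{h+1}$. (For $h=1$, only $a_1$ is drawn.)
\STATE Compute the fits \eqref{eq:mle} and the bonuses \eqref{eq:bonus}.
\STATE Let $\pi^n=(\pi_1^n,\dots,\pi_T^n)$ maximize $\PCV_n$.
\STATE If $2\PCV_n(\pi^n)+2\sqrt{KT\zeta_n}\le T\epsilon$, \textbf{stop} and return $\hphi=\hphi^{(n)}$ and $\hP^{(t)}=\hP^{(n,t)}$ for $t\in[T]$.
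\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results on sample complexity}
Let $L_n=\log(2nH|\Phi||\Psi|^T/\delta)$ and $\iota_n=\log(4nHT|\Phi|/\delta)$.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and suppose that Assumption~\ref{ass:real} holds. Run Algorithm~\ref{alg:refuel} with
\begin{equation}\label{eq:param}
\zeta_n=2L_n/n,\qquad \lambda_n\ge1/d,\qquad B\ge\sqrt{2T},\qquad
\alpha_n\ge\max\big\{B,\,6\sqrt{KL_n+\lambda_ndT}\big\},
\end{equation}
where the parameters are deterministic and $\alpha_n$ is nondecreasing. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item For all policies $\pi_1,\dots,\pi_T$ and all $h\in[H]$, the returned models satisfy
\[
\frac1T\sum_{t=1}^T\Eb_{P^{(*,t)},\pi_t}\Big[\norm{\hP_h^{(t)}(\cdot|s_h,a_h)-P_h^{(*,t)}(\cdot|s_h,a_h)}_{TV}\Big]\le\frac\epsilon2 .
\]
\item For all rewards $r^1,\dots,r^T$, any policies $\widehat\pi_t\in\arg\max_\pi V^\pi_{\hP^{(t)},r^t}$ satisfy
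\[
\frac1T\sum_{t=1}^T\Big(V^*_{P^{(*,t)},r^t}-V^{\widehat\pi_t}_{P^{(*,t)},r^t}\Big)\le\epsilon .
\]
\item The algorithm stops within $N$ rounds, for every positive integer $N$ such that
\begin{equation}\label{eq:explicit}
N\ge\frac{408\log(eN)}{T\epsilon^2}\Big(H^2d^2K\iota_N\alpha_N^2+H^4dK^2B^2L_N\Big).
\end{equation}
\end{enumerate}
In particular, take $\lambda_n=d\iota_n$, $\alpha_n=6\sqrt{KL_n+\lambda_ndT}$ and $B=2\sqrt{T+K/d^2}$, which have the orders prescribed by \citet{cheng2022}. Then the number of trajectories per task is
\begin{equation}\label{eq:rate}
\widetilde O\left(\frac{H^3d^2K^2}{T\epsilon^2}+\frac{H^3d^4K+H^5dK^2}{\epsilon^2}+\frac{H^5K^3}{dT\epsilon^2}\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains the original theorem. That statement assumes $\delta<|\Psi|^{-\min\{T,K/d^2\}}$, has $\epsilon$ in place of $\epsilon/2$ in part~1, and has the extra term $H^5d^3K/\epsilon^2$ in \eqref{eq:rate}. Smaller parameters are also allowed here. With $\lambda_n=1/d$, $B=\sqrt{2T}$ and the same formula for $\alpha_n$, the last term of \eqref{eq:rate} disappears and $H^3d^4K$ becomes $H^3d^2K$.

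The tilde in \eqref{eq:rate} hides $L_N$, which contains $T\log|\Psi|$. The original theorem uses the same convention: it is read off from Proposition~A.4 of \citet{cheng2022}, where this logarithm multiplies the corresponding terms. We do not claim \eqref{eq:rate} with only powers of $\log T$ hidden. The full dependence on $T$ is shown in \eqref{eq:explicit}.

The proof is in Appendix~\ref{app:proof}. \textbf{Step 1} bounds three scalar sums over the collected data (Proposition~\ref{prop:scalar}). \textbf{Step 2} shows that the PCV dominates the total model error (Proposition~\ref{prop:certificate}). \textbf{Step 3} bounds the sum of the squared PCVs over the rounds (Proposition~\ref{prop:sum}).

\section{Conclusion}
The guarantee for REFUEL follows from a scalar supermartingale, Cauchy--Schwarz, the simulation lemma and the elliptical potential lemma. The large regularizer and the restriction on $\delta$ in the original statement turn out to be unnecessary. We have not revisited the downstream theorems of \citet{cheng2022}. They use the upstream theorem only through its conclusion, so Theorem~\ref{thm:main} can take its place. It would be interesting to know whether the factor $B^2L_N/T$ in \eqref{eq:explicit}, which grows linearly with $T$, reflects a real cost of the algorithm.

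\newpage
\appendix
\noindent\textbf{\LARGE Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
For the analysis, let the algorithm continue past its stopping time, so that every round is defined. We use the following notation.
\[
\begin{array}{ll}
f_h^{(n,t)}(s,a)&\norm{\hP_h^{(n,t)}(\cdot|s,a)-P_h^{(*,t)}(\cdot|s,a)}_{TV},\text{ the model error}\\[3pt]
g_h^{(n,t)}&\hP_h^{(n,t)}\bar f_{h+1}^{(n,t)}\text{ for $h<H$, the predicted model error at the next step}\\[3pt]
\rho_h^{\tau,t},\ \nu_h^{\tau,t}&\text{the laws of $y_h^{\tau,t}$ and of $x_h^{\tau,t}$, each given all episodes before its own}
\end{array}
\]
Both $f$ and $g$ take values in $[0,1]$, and both laws are determined by $\pi_t^{\tau-1}$. Replacing any action by a uniform one costs at most a factor $K$. Applying this to $a_{h-1}$, $a_h$ and $a_{h+1}$ respectively gives, for $h<H$ and every $u\ge0$,
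\begin{equation}\label{eq:is}
\nu_h^{\tau,t}[u]\le K\rho_h^{\tau,t}[u],\qquad
\Eb_{P^{(*,t)},\pi_t^{\tau-1}}[\bar u(s_h)]\le K\nu_h^{\tau,t}[u],\qquad
\nu_h^{\tau,t}\big[P_h^{(*,t)}\bar u\big]\le K\rho_{h+1}^{\tau,t}[u].
\end{equation}
For $h=1$ the first inequality holds because $\nu_1^{\tau,t}=\rho_1^{\tau,t}$.

\medskip
\noindent\textbf{Proof Overview:} Step~1 constructs an event $\Ec$ of probability at least $1-\delta$, and everything after it is deterministic. Step~2 shows that the output is correct when the algorithm stops, and Step~3 shows that it stops soon. The three standard lemmas we use are stated and proved in Appendix~\ref{app:aux}.

\subsection{Step 1: Three scalar estimates}
\begin{proposition}\label{prop:scalar}
There is an event $\Ec$ of probability at least $1-\delta$ on which, for all $n$,
\begin{align}
\sum_{\tau=1}^n\sum_{t=1}^T\rho_h^{\tau,t}\big[(f_h^{(n,t)})^2\big]&\le2L_n&&(h\le H),\label{eq:a}\\
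\sum_{\tau=1}^n\sum_{t=1}^Tg_h^{(n,t)}(x_h^{\tau,t})^2&\le18KL_n&&(h<H),\label{eq:b}\\
\sum_{\tau=1}^n\nu_h^{\tau,t}\big[(b_h^{(n,t)})^2\big]&\le6d\iota_n\alpha_n^2&&(h<H,\ t\in[T]).\label{eq:c}
\end{align}
\end{proposition}

\begin{proof}
Each estimate is an application of Lemma~\ref{lem:ville} to the relevant episodes, taken in the order in which they are run. There are at most $M=|\Phi||\Psi|^T$ candidates.

\emph{Proof of \eqref{eq:a}.} For densities $p$ and $q$, write $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$. Cauchy--Schwarz gives $\norm{p-q}_{TV}^2\le1-(\int\sqrt{pq})^2\le2(1-\int\sqrt{pq})$. Now fix $h$ and a candidate, with kernels $Q^t$ and errors $f^t=\norm{Q^t-P_h^{(*,t)}}_{TV}$. By this inequality, the variables
\[
X^{\tau,t}=\frac12\log\frac{Q^t(z_h^{\tau,t}|y_h^{\tau,t})}{P_h^{(*,t)}(z_h^{\tau,t}|y_h^{\tau,t})}
\qquad\text{satisfy}\qquad
\Eb\big[e^{X^{\tau,t}}\,\big|\,\text{past}\big]\le1-\tfrac12\rho_h^{\tau,t}\big[(f^t)^2\big].
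\]
So, except with probability $HMe^{-L_1}=\delta/2$, all $h$, all candidates and all $n$ satisfy
\[
\sum_{\tau\le n,\,t}X^{\tau,t}\le L_1-\frac12\sum_{\tau\le n,\,t}\rho_h^{\tau,t}\big[(f^t)^2\big].
\]
For the MLE the left side is nonnegative, by realizability. This gives \eqref{eq:a}.

\emph{Proof of \eqref{eq:b}.} The functions $g_h^{(n,1)},\dots,g_h^{(n,T)}$ are determined by the two candidates fitted at steps $h$ and $h+1$. Apply the first bound of \eqref{eq:chernoff}, with $\ell=2L_1$, to every $h$ and every fixed pair of candidates. Except with probability $HM^2e^{-2L_1}\le\delta/4$, for all $h$ and $n$,
\[
\sum_{\tau\le n,\,t}g_h^{(n,t)}(x_h^{\tau,t})^2\le2\sum_{\tau\le n,\,t}\nu_h^{\tau,t}\big[(g_h^{(n,t)})^2\big]+2L_1 .
\]
By the definition of total variation, $g_h^{(n,t)}\le P_h^{(*,t)}\bar f_{h+1}^{(n,t)}+f_h^{(n,t)}$. Jensen's inequality and \eqref{eq:is} then give
\[
\nu_h^{\tau,t}\big[(g_h^{(n,t)})^2\big]\le2K\rho_{h+1}^{\tau,t}\big[(f_{h+1}^{(n,t)})^2\big]+2K\rho_h^{\tau,t}\big[(f_h^{(n,t)})^2\big].
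\]
By \eqref{eq:a}, the right side sums to at most $8KL_n$. This gives \eqref{eq:b}.

\emph{Proof of \eqref{eq:c}.} Fix $h$, $t$ and $\phi\in\Phi$, and set
\[
A_\tau=\frac Id+\sum_{i<\tau}\phi(x_h^{i,t})\phi(x_h^{i,t})^\top,\qquad
u_\tau(x)=\min\big\{1,\norm{\phi(x)}^2_{A_\tau^{-1}}\big\}.
\]
The function $u_\tau$ is known before round $\tau$. So, except with probability $HT|\Phi|e^{-\iota_1}=\delta/4$, all $h,t,\phi$ and $n$ satisfy
\[
\sum_{\tau\le n}\nu_h^{\tau,t}[u_\tau]\overset{(i)}{\le}2\sum_{\tau\le n}u_\tau(x_h^{\tau,t})+2\iota_1\overset{(ii)}{\le}4d\log(en)+2\iota_1\le6d\iota_n,
\]
where $(i)$ is the second bound of \eqref{eq:chernoff} and $(ii)$ is Lemma~\ref{lem:potential}. Now take $\phi=\hphi_h^{(n)}$. For every $\tau\le n$ we have $\hU_h^{(n,t)}\succeq A_\tau$. Since $B\le\alpha_n$, it follows that $(b_h^{(n,t)})^2\le\alpha_n^2u_\tau$. This gives \eqref{eq:c}.
\end{proof}

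\subsection{Step 2: The PCV dominates the model error}
Define the total error of a policy $\pi$ in task $t$ by $\Delta_{n,t}(\pi)=\sum_{h=1}^H\Eb_{\hP^{(n,t)},\pi}[f_h^{(n,t)}]$.

\begin{proposition}\label{prop:certificate}
On $\Ec$, for all $n$ and all $\pi=(\pi_1,\dots,\pi_T)$,
\[
\sum_{t=1}^T\Delta_{n,t}(\pi_t)\le\PCV_n(\pi)+\sqrt{KT\zeta_n}.
\]
\end{proposition}

\begin{proof}
We drop $n$ from the superscripts. Fix $h<H$. We have $g_h^t=\langle\hphi_h,\theta_t\rangle$, where $\theta_t=\int\bar f_{h+1}^t(s)\hmu_h^t(s)\,ds$ has norm at most $\sqrt d$. Let $c_t=\norm{\theta_t}_{\hU_h^t}$. By \eqref{eq:b} and \eqref{eq:param},
\[
\sum_tc_t^2=\lambda_n\sum_t\norm{\theta_t}_2^2+\sum_{\tau\le n,\,t}g_h^t(x_h^{\tau,t})^2\le\lambda_ndT+18KL_n\le\frac{\alpha_n^2}2 .
\]
Hence the weights $w_t=\max\{c_t/\alpha_n,1/B\}$ satisfy $\sum_tw_t^2\le\frac12+T/B^2\le1$. At every state-action pair,
\[
g_h^t\le\min\Big\{c_t\norm{\hphi_h}_{(\hU_h^t)^{-1}},\,1\Big\}\le w_t\,b_h^t .
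\]
Taking expectations and applying Cauchy--Schwarz over the tasks, we obtain
\[
\sum_t\Eb_{\hP^t,\pi_t}[f_{h+1}^t]\le\sum_t\Eb_{\hP^t,\pi_t}[g_h^t]\le\sum_tw_t\,\Eb_{\hP^t,\pi_t}[b_h^t]\le\Big(\sum_t\big(\Eb_{\hP^t,\pi_t}[b_h^t]\big)^2\Big)^{1/2}.
\]
Summing over $h<H$ bounds the errors at steps $2,\dots,H$ by $\PCV_n(\pi)$.

At step $1$, every $\rho_1^{\tau,t}$ is the law of $s_1$ with a uniform action. So \eqref{eq:a} gives $\sum_t\bar f_1^t(s_1)^2\le K\zeta_n$, and therefore $\sum_t\bar f_1^t(s_1)\le\sqrt{KT\zeta_n}$.
\end{proof}

\subsection{Step 3: Accumulation of the squared PCV}
\begin{proposition}\label{prop:sum}
Let $R_N=6Kd\iota_N\alpha_N^2+4K^2B^2H^2L_N$. On $\Ec$, for all $N$,
\[
\sum_{n=1}^N\PCV_n(\pi^n)^2\le8H^2TdR_N\log(eN).
\]
\end{proposition}

\begin{proof}
For $h<H$, merge the bonus and the model error into one function of the state, and record its mean in the true model:
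\[
G_h^{(n,t)}=\max\big\{\bar b_h^{(n,t)},\,BH\bar f_h^{(n,t)}\big\}\in[0,BH],\qquad
m_h^{(n,t)}=\Eb_{P^{(*,t)},\pi_t^n}\big[G_h^{(n,t)}\big].
\]
Lemma~\ref{lem:simulation}, with $P=P^{(*,t)}$ and $Z=b_h^{(n,t)}/B$, gives
\[
\Eb_{\hP^{(n,t)},\pi_t^n}\big[b_h^{(n,t)}\big]\le m_h^{(n,t)}+\frac1H\sum_{k<h}m_k^{(n,t)}.
\]
By the triangle inequality in $\Rb^T$ and then Cauchy--Schwarz over $h$,
\begin{equation}\label{eq:pcvm}
\PCV_n(\pi^n)^2\le\bigg(2\sum_{h<H}\Big(\sum_t(m_h^{(n,t)})^2\Big)^{1/2}\bigg)^2\le4H\sum_{h<H}\sum_t(m_h^{(n,t)})^2 .
\end{equation}

Now fix $h$ and $t$. The true model is low-rank, so $\Eb_{P^{(*,t)},\pi_t^\tau}[G_h^{(n,t)}]=\langle\psi_\tau,\theta_n\rangle$ for all $\tau$ and $n$, where
\[
\psi_\tau=\Eb_{P^{(*,t)},\pi_t^\tau}\big[\phi_{h-1}^*\big],\qquad
\theta_n=\int G_h^{(n,t)}(s)\,\mu_{h-1}^{(*,t)}(s)\,ds .
\]
For $h=1$, take instead $\psi_\tau=v$ and $\theta_n=G_1^{(n,t)}(s_1)v$, with $v$ a fixed unit vector. In both cases $\norm{\psi_\tau}_2\le1$ and $\norm{\theta_n}_2\le BH\sqrt d$. Let $A_n=I/d+\sum_{\tau=1}^{n-1}\psi_\tau\psi_\tau^\top$. For $n\le N$,
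\begin{align*}
\norm{\theta_n}_{A_n}^2
&\overset{(i)}{\le}B^2H^2+K\sum_{\tau=2}^n\nu_h^{\tau,t}\Big[(b_h^{(n,t)})^2+B^2H^2(f_h^{(n,t)})^2\Big]\\
&\overset{(ii)}{\le}B^2H^2+6Kd\iota_n\alpha_n^2+2K^2B^2H^2L_n\overset{(iii)}{\le}R_N .
\end{align*}
Here $(i)$ uses Jensen's inequality and the second inequality in \eqref{eq:is}, $(ii)$ uses \eqref{eq:c}, the first inequality in \eqref{eq:is} and \eqref{eq:a}, and $(iii)$ uses $L_N\ge\log2>1/2$.

Cauchy--Schwarz now gives $(m_h^{(n,t)})^2=\langle\psi_n,\theta_n\rangle^2\le R_N\norm{\psi_n}^2_{A_n^{-1}}$. Also $(m_h^{(n,t)})^2\le B^2H^2\le R_N$. By Lemma~\ref{lem:potential},
\[
\sum_{n=1}^N(m_h^{(n,t)})^2\le R_N\sum_{n=1}^N\min\big\{1,\norm{\psi_n}^2_{A_n^{-1}}\big\}\le2dR_N\log(eN).
\]
Summing over $h$ and $t$ and using \eqref{eq:pcvm} proves the claim.
\end{proof}

\subsection{Complexity characterization: Proof of Theorem~\ref{thm:main}}
We work on $\Ec$. Suppose that the algorithm stops in round $n$. Since $\pi^n$ maximizes $\PCV_n$, Proposition~\ref{prop:certificate} and the stopping rule give
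\begin{equation}\label{eq:stop}
\sum_t\Delta_{n,t}(\pi_t)\le T\epsilon/2\qquad\text{for all policies }\pi_1,\dots,\pi_T .
\end{equation}

\emph{Part 1.} Lemma~\ref{lem:simulation}, with $P=\hP^{(n,t)}$ and $Z=f_h^{(n,t)}$, gives
\[
\Eb_{P^{(*,t)},\pi_t}\big[f_h^{(n,t)}\big]\le\sum_{k\le h}\Eb_{\hP^{(n,t)},\pi_t}\big[f_k^{(n,t)}\big]\le\Delta_{n,t}(\pi_t).
\]
Sum over $t$ and apply \eqref{eq:stop}.

\emph{Part 2.} The same lemma, with $Z$ the total reward, gives $|V^\pi_{P^{(*,t)},r^t}-V^\pi_{\hP^{(n,t)},r^t}|\le\Delta_{n,t}(\pi)$ for every $\pi$. Let $\pi_t^*$ be optimal in the true model. Since $\widehat\pi_t$ is optimal in the fitted model, its suboptimality is at most $\Delta_{n,t}(\pi_t^*)+\Delta_{n,t}(\widehat\pi_t)$. Sum over $t$ and apply \eqref{eq:stop} twice.

\emph{Part 3.} If the stopping test fails in round $n$, then $T^2\epsilon^2<8\PCV_n(\pi^n)^2+8KT\zeta_n$. Suppose that it fails in all of the rounds $1,\dots,N$. Proposition~\ref{prop:sum} and the bound $\sum_{n\le N}\zeta_n\le2L_N\log(eN)$ give
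\[
NT^2\epsilon^2<\big(64H^2TdR_N+16KTL_N\big)\log(eN)\le68H^2TdR_N\log(eN).
\]
By the definition of $R_N$, this contradicts \eqref{eq:explicit}.

\emph{The rate.} The parameters stated before \eqref{eq:rate} satisfy \eqref{eq:param}, because $\iota_n>1$ and $L_n>1/2$. For these parameters, each of $\log(eN)$, $\iota_N$, $L_N$ and $\alpha_N^2$ is at most $1+2\log N$ times its value at $N=1$. So the right side of \eqref{eq:explicit} is at most $N_0(1+2\log N)^3$, where
\[
N_0=\frac{408}{T\epsilon^2}\Big(36H^2d^2K\iota_1\big(KL_1+d^2T\iota_1\big)+4H^4dK^2\big(T+K/d^2\big)L_1\Big).
\]
Thus \eqref{eq:explicit} holds for some $N=O(N_0\log^3N_0)$. Each round uses $H$ trajectories per task, and expanding $HN_0$ gives \eqref{eq:rate}. \qed

\section{Auxiliary Lemmas}\label{app:aux}
These three lemmas are standard. We include their proofs so that the only result taken on trust is the inequality of \citet{ville1939}: a nonnegative supermartingale that starts at $1$ ever reaches the level $c>0$ with probability at most $1/c$.

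\begin{lemma}[Exponential supermartingale]\label{lem:ville}
Let $X_i\in[-\infty,\infty)$ be adapted to a filtration, and write $\Eb_i$ for conditional expectation given the past of step $i$. Suppose that $\Eb_i[e^{X_i}]\le1+c_i$ with $c_i$ predictable, and let $\ell>0$. With probability at least $1-e^{-\ell}$, we have $\sum_{i\le m}X_i\le\sum_{i\le m}c_i+\ell$ for all $m$. In particular, for adapted $Y_i\in[0,1]$, each of the bounds
\begin{equation}\label{eq:chernoff}
\sum_{i\le m}Y_i\le2\sum_{i\le m}\Eb_i[Y_i]+\ell,\qquad\qquad
\sum_{i\le m}\Eb_i[Y_i]\le2\sum_{i\le m}Y_i+2\ell
\end{equation}
holds simultaneously for all $m$ with probability at least $1-e^{-\ell}$.
\end{lemma}
\begin{proof}
Since $1+c\le e^c$, the process $\exp\sum_{i\le m}(X_i-c_i)$ is a nonnegative supermartingale, and Ville's inequality applies. For \eqref{eq:chernoff}, take $X_i=\pm Y_i$ and use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.
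\end{proof}

\begin{lemma}[Simulation lemma; cf.\ \citealp{kearns2002}]\label{lem:simulation}
Let $P$ and $Q$ be transition models, $\pi$ a policy, and $Z$ a function of $(s_1,a_1,\dots,s_h,a_h)$ with values in $[0,1]$. Then
\[
\big|\Eb_{P,\pi}[Z]-\Eb_{Q,\pi}[Z]\big|\le\sum_{k<h}\Eb_{P,\pi}\Big[\norm{P_k(\cdot|s_k,a_k)-Q_k(\cdot|s_k,a_k)}_{TV}\Big].
\]
\end{lemma}
\begin{proof}
Let $J_k$ be the mean of $Z$ when the first $k$ transitions follow $P$ and the rest follow $Q$. Then $J_0=\Eb_{Q,\pi}[Z]$ and $J_{h-1}=\Eb_{P,\pi}[Z]$. The processes defining $J_{k-1}$ and $J_k$ both follow $P$ up to $(s_k,a_k)$, and they differ only in the kernel that draws $s_{k+1}$. So $|J_k-J_{k-1}|$ is at most the $k$th summand.
\end{proof}

\begin{lemma}[Elliptical potential; cf.\ \citealp{abbasi2011}]\label{lem:potential}
Let $v_1,\dots,v_n\in\Rb^d$ have norm at most $1$, and let $A_i=I/d+\sum_{j<i}v_jv_j^\top$. Then $\sum_{i\le n}\min\{1,\norm{v_i}^2_{A_i^{-1}}\}\le2d\log(en)$.
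\end{lemma}
\begin{proof}
We have $\det A_{i+1}=(1+\norm{v_i}^2_{A_i^{-1}})\det A_i$, and $\min\{1,w\}\le2\log(1+w)$ for $w\ge0$. So the sum is at most $2\log(\det A_{n+1}/\det A_1)$. Since $\operatorname{tr}A_{n+1}\le1+n$, the AM--GM inequality bounds this ratio of determinants by $(1+n)^d\le(en)^d$.
\end{proof}

\end{document}
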